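\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Ball}{\mathbb B}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\TQ}{TQ}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\title{Two-Stage Robust Quadratic Optimization with Equalities:\\ Exact Feasibility in Time Polylogarithmic in the Margin}
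\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two-stage robust quadratic problems in which the state variables must solve a square system of quadratic equations for every point of an ellipsoid. The piecewise affine algorithm of Kuryatnikova, Ghaddar and Molzahn returns approximately feasible controls and requires non-singular Jacobians. With $n_\zeta$ uncertain parameters, it may need $\delta^{-n_\zeta/2}$ pieces to find a control that has margin $\delta$. We give an algorithm whose output is exactly robustly feasible and at least as good as every control that has margin $\delta$ on the explored pieces. The Jacobian may be singular, and the pieces do not depend on $\delta$. For a fixed number $n_y$ of controls, fixed $n_\zeta$, and a fixed bound $c$ on the number of small singular values of the Jacobian, the running time is a polynomial in the size of the problem and of the list of pieces, multiplied by $(\log\frac1\delta)^{O((c+1)n_yn_\zeta)}$. The number of state variables is not fixed. Under the exponential time hypothesis, the exponent $(c+1)n_yn_\zeta$ is optimal up to an absolute constant factor for all $n_y\ge1$, $n_\zeta\ge4$ and $c\ge0$.
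\end{abstract}

\section{Introduction}

In two-stage adjustable robust optimization (ARO) \cite{BenTal}, \emph{control} variables are fixed before the data are known, and \emph{state} variables react to the data. In electricity, gas and water networks, the reaction is dictated by non-linear equations. A control is then robust only if, for every realization of the data, these equations have a solution that respects the operating limits. Approximating the equations is therefore delicate, because a small residual does not imply that a solution exists.

Kuryatnikova, Ghaddar and Molzahn \cite{KGM} replace the implicitly defined states by first-order Taylor approximations on small pieces. Their main result \cite[Theorem~2]{KGM} has three parts. First, for small enough pieces, the equations are solvable at the returned control and the inequalities are violated by at most $\delta$, outside a set of realizations that contains no large ball. Second, a sampling test is likely to reject a control that fails on a large fraction of the realizations. Third, suitable pieces lead to a best control among those with a non-singular Jacobian and margin $\delta$ in the inequalities. The theorem bounds neither the number of pieces nor the running time.

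\subsection{Contribution}

We strengthen this theorem for quadratic equations and prove a matching lower bound.\medskip

\noindent\textbf{Exact robust feasibility at polylogarithmic cost, with singular Jacobians allowed.}
The control returned by our algorithm is feasible for every realization, with no exceptional set, no violation and no sampling (Theorem~\ref{thm:main}). Its objective value is at most that of every control with margin $\delta$ on the given pieces. Non-singularity is replaced by a non-zero topological index. For isolated solutions, this is exactly what is needed to survive small perturbations of the equations. With $N$ pieces, $m$ constraints other than the state equations, and input length $\Lambda$, the running time is
\[
\poly(\Lambda)\cdot\Big(N\,m\,\big(\log\tfrac1\delta\big)^{c+1}\Big)^{O(n_yn_\zeta)} .
\]
Here $c$ bounds the number of small singular values of the Jacobian, so $c=0$ is the setting of \cite{KGM}. The pieces are independent of $\delta$ and can be generated from a nominal solution (Proposition~\ref{prop:atlas} and Corollary~\ref{cor:regular}).\medskip

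\noindent\textbf{Optimality of the exponent.}
Under the exponential time hypothesis, any algorithm with these guarantees whose running time is polynomial in $\Lambda$ needs the exponent $\Omega((c+1)n_yn_\zeta)$ on $\log\frac1\delta$. This holds for every fixed triple with $n_\zeta\ge4$, already for one piece (Theorem~\ref{thm:lower}).

\subsection{Existing solution approaches}

Exact robust feasibility by itself is available from several methods. Convex restrictions \cite{LTS,LTMR} obtain it from a fixed-point argument, but optimize over a conservative subset of the controls. The degree-based tests in \cite{DKLR} bound the robustness margin of a given quadratic system. The global methods in \cite{SB,DGM} terminate finitely with nearly optimal solutions when the equations determine the state uniquely.

The closest result that allows singular solutions is due to Franek, Ratschan and Zgliczy\'nski \cite{FRZ}. Their procedure verifies a fixed control whenever its feasibility persists under small continuous perturbations. We take from them the use of the topological degree as a complete test. Their guarantee is termination, and their procedure uses grids in all variables, including the $n$ states. Quantifier elimination \cite{Renegar} solves the whole problem exactly and needs no margin, but its exponent is $O(n\,n_yn_\zeta)$. Our bound has $c+1$ in place of $n$. To our knowledge, no earlier method with a global optimality guarantee is known to be polynomial in both $n$ and $\log\frac1\delta$, even for $c=0$ and fixed $n_y,n_\zeta$.

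Our tools are classical. They are the bordered form of the Lyapunov--Schmidt reduction \cite{Govaerts} (see \cite{GBB} for explicit domains of validity), Hermite's quadratic form and deformation to a system with simple roots \cite{BPR}, rational univariate representations \cite{Rouillier}, and multi-parameter continuation \cite{Henderson}. A small rank defect is exploited for computing the degree of a single system in \cite{KDN}. Taylor polynomials of logarithmic degree underlie polynomial-time maximization of univariate analytic functions \cite{KMRZ}. Chebyshev polynomials given by circuits are used for hardness proofs in \cite{PS}. The new steps are the lower bound and a certificate of exact solvability that is uniform in the controls and the uncertainty and has only four auxiliary variables.

Section~\ref{sec:problem} states the problem and defines the margin. Section~\ref{sec:eq} develops the algorithm, Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:concl} discusses limitations.

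\section{Problem formulation and general framework}\label{sec:problem}

Norms are Euclidean or spectral, and $\Ball(x,\rho)$ is an open ball. The controls are $y\in\R^{n_y}$, the uncertain parameters are $\zeta\in\R^{n_\zeta}$, and the states are $x\in\R^n$. All three dimensions are positive. We write $w=(y,\zeta)$, $d=n_y+n_\zeta$ and $z=(w,x)$. Inequalities between a vector and a number are componentwise. Running times count bit operations.

\begin{problem}[Two-stage quadratic ARO problem]\label{pr}
Minimize $f(y)$ over all $y\in S_y$ such that for every $\zeta\in\Omega$ there is $x\in\R^n$ with
\[
L(y,\zeta,x)=0,\qquad G(y,\zeta,x)\ge0 .
\]
\end{problem}

This is Problem~2 of \cite{KGM}, with the inequalities that define the compact state set $S_x$ included in $G$.

\begin{assumption}[The data and their scaling]\label{as}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The functions $f,L,G$ and those defining $S_y$ and $\Omega$ are rational polynomials of degree at most two. The map $L$ has $n$ components, and $\Omega$ is an ellipsoid. The set $S_y$ is given by equalities and non-strict inequalities, which include $-1\le y_i\le1$.
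\item If $w\in S_y\times\Omega$ and $G(z)\ge0$, then $\|z\|\le1$. For all complex $z$ with $\|z\|\le2$, we have $\|DL(z)\|\le1$ and $\|\nabla G_i(z)\|\le1$ for all $i$.\\
\emph{Given bounds on $S_y$, $\Omega$ and $S_x$, this is achieved by rescaling the variables and the constraints.}
\end{enumerate}
\end{assumption}

Let $m$ be the number of constraints defining $S_y$ plus the number of components of $G$. Write $L(z+e)=L(z)+DL(z)e+Q(e,e)$ with $Q$ symmetric and bilinear. Since $DL(2e)-DL(-2e)=8Q(e,\cdot)$, we have
\begin{equation}\label{eq:Q}
\|Q(e,e')\|\le\tfrac14\|e\|\,\|e'\|\quad\text{for all complex }e,e'.
\end{equation}
The Jacobians of $L$ in $w$ and $x$ are $J_w$ and $J_x$. The singular values of $J_x(z)$ are $\sigma_1(z)\le\dots\le\sigma_n(z)$, and $\sigma_{n+1}=\infty$. Our method has two integer parameters, $0\le c\le n$ and $\kappa\ge4$. We put
\[
r=\frac1{64\kappa^2}.
\]

We write $\deg(F,D)$ for the Brouwer degree at $0$ of a map $F$ on a bounded open set $D$. We use its standard properties \cite[Chapter~1]{Deimling}: existence of a zero when the degree is non-zero, homotopy invariance, excision, and \emph{reduction}. The last one says that a map $(e,u)\mapsto(e,h(e,u))$ has the same degree on $D$ as $h(0,\cdot)$ has on $\{u:(0,u)\in D\}$. The \emph{index} of an isolated zero is the degree on a small ball around it.

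\begin{definition}[Stable solutions and their margin]\label{def:stable}
A point $x$ is a \emph{stable solution} at $w$ if $G(w,x)>0$ and $x$ is an isolated zero of $L(w,\cdot)$ with non-zero index. A pair $(x_0,\rho)$ with $0<\delta\le\rho\le r$ is a \emph{$\delta$-witness} at $w$ if
\begin{enumerate}[label=(\roman*)]
\item $G(w,x_0)\ge5\rho$,
\item $\|L(w,x)\|\ge\delta$ whenever $\rho\le\|x-x_0\|\le5\rho$,
\item $\deg(L(w,\cdot),\Ball(x_0,\rho))\ne0$.
\end{enumerate}
\end{definition}

The next proposition relates these notions to each other and to the non-singularity condition of \cite{KGM}. It also shows that stability is necessary for feasibility to persist under perturbations.

\begin{proposition}\label{prop:stable}
Let $w\in S_y\times\Omega$.
\begin{enumerate}[label=(\alph*)]
\item If $x$ is a stable solution at $w$, there are $\delta,\rho>0$ such that $(x,\rho)$ is a $\delta$-witness at every point of a neighborhood of $w$.
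\item If $L(w,x)=0$, $G(w,x)\ge5\rho$ and $\sigma_1(w,x)\ge5\rho$, where $0<\rho\le r$, then $(x,\rho)$ is a $\rho^2$-witness at $w$.
\item Suppose that all zeros of $L(w,\cdot)$ with $G(w,\cdot)\ge0$ are isolated and none is stable. Then for every $\eps>0$ there is a continuous map $\tilde L$, uniformly $\eps$-close to $L(w,\cdot)$, such that the system $\tilde L(x)=0$, $G(w,x)\ge\eps$ has no solution.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), choose $\rho\le r$ such that $G(w,x)>5\rho$ and $x$ is the only zero within distance $5\rho$. Choose $\delta\le\rho$ below the minimum of $\|L(w,\cdot)\|$ on the annulus in (ii). Conditions (i)--(iii) hold near $w$ by continuity and homotopy invariance.

For (b), let $e=(0,\xi)$ with $0<\|\xi\|\le5\rho$, and let $\lambda\in[0,1]$. By \eqref{eq:Q}, $\|J_x\xi+\lambda Q(e,e)\|\ge5\rho\|\xi\|-\|\xi\|^2/4\ge\rho\|\xi\|$. This gives (ii), and it shows that the degree is $\operatorname{sign}\det J_x\neq0$.

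For (c), the zeros with $G\ge0$ form a compact discrete set, so they are finitely many. Those with $G>0$ have index zero. By Hopf's theorem (see \cite[Section~6]{FRZ}), the restriction of $L(w,\cdot)$ to a small sphere around such a zero extends to the ball without zeros. Radial truncation bounds the extension by the maximum of $\|L(w,\cdot)\|$ on the sphere. Using these extensions in small disjoint balls gives $\tilde L$. Every remaining zero has some $G_i\le0$.
\end{proof}

\begin{remark}[Two obstacles for affine rules]\label{rem:examples}\upshape
In both examples $\Omega$ is the unit ball, $S_y=[-\frac12,\frac12]$, $S_x$ is the ball of radius $10$, and we omit the rescaling.

Let $L=x-\|\zeta\|^2$, and impose $x-\|\zeta\|^2+\delta\ge0$. Every control has margin $\delta$. The affine rule at $\hat\zeta$ turns the inequality into $\|\zeta-\hat\zeta\|^2\le\delta$. By volume, Algorithm~1 of \cite{KGM} returns nothing unless it uses at least $\delta^{-n_\zeta/2}$ pieces.

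Next, let $L=(x_2-x_1^2,\ x_1x_2-\zeta_1x_1-\zeta_2-y)$. At $\zeta=(0,-y)$ the only solution is singular, so \cite[Theorem~2(c)]{KGM} covers no control. However, a real cubic always has a root of odd multiplicity, so there is a stable solution at every $w\in S_y\times\Omega$. Since $\sigma_2\ge1$, our results cover every control with $c=1$.
\end{remark}

\section{Piecewise polynomial approximations of equality constraints}\label{sec:eq}

We keep the pieces fixed and raise the degree of the approximation. On each piece we eliminate $n-c$ of the states, which leaves $c$ equations in $c$ unknowns. The pieces are described by the following data.

\begin{definition}[Chart]
A \emph{chart} consists of a center $\hat z=(\hat w,\hat x)$ and matrices $U,V\in\R^{n\times c}$ such that $\|\hat z\|\le\frac54$, $\|L(\hat z)\|\le r$, $\|U\|,\|V\|\le1$, and
\[
B=\begin{bmatrix}J_x(\hat z)&-U\\V^\top&0\end{bmatrix}\quad\text{is invertible with }\|B^{-1}\|\le\kappa .
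\]
\end{definition}

For $c=0$ we have $B=J_x(\hat z)$, and the variables $h,u\in\R^c$ below are absent. Given a chart, put
\begin{gather*}
F_w(x,h)=\big(L(w,x)-Uh,\ V^\top(x-\hat x)\big),\\
\cP=\{(x,h):\|(x-\hat x,h)\|\le\tfrac1{2\kappa}\},\qquad W=\{(w,u):\|(w-\hat w,u)\|\le8r\}.
\end{gather*}
From now on, $\Lambda$ is the binary length of the problem data, of $\kappa$, and of the rational charts in use.

\begin{proposition}\label{prop:chart}
Every chart has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\|w-\hat w\|\le8r$ and $p,p'\in\cP$, then $\|p-p'\|\le2\kappa\|F_w(p)-F_w(p')\|$.
\item For $(w,u)\in W$ there is a unique $p(w,u)=(X(w,u),H(w,u))\in\cP$ with $F_w(p)=(0,u)$. The map $p$ is $2\kappa$-Lipschitz on $W$.
\item For a rational chart and $k\ge2$, one can compute in time $\poly(\Lambda)k^{O(d+c)}$ a rational polynomial map $\hat p=(\hat X,\hat H)$ of degree at most $k$ such that $\|p-\hat p\|\le2^{-k}$ on $W$ and
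\begin{equation}\label{eq:expand}
\|\hat X(w,u)-\hat X(w,u')\|\ge\|u-u'\|\quad\text{for all real }w,u,u'.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $(w,u)\in W$, put $v=w-\hat w$, and let $\lambda\in\mathbb C$ with $|\lambda|\le2$. On the complex ball $\|(\xi,h)\|\le1/(2\kappa)$ define
\[
\Psi_\lambda(\xi,h)=B^{-1}\big(-\lambda L(\hat z)-\lambda J_w(\hat z)v-Q(e,e),\ \lambda u\big),\qquad e=(\lambda v,\xi).
\]
We have $\|e\|^2\le256r^2+16r\le17r$. Hence $\|\Psi_\lambda\|\le\kappa(2r+16r+17r/4)<32\kappa r=1/(2\kappa)$ and $\|D\Psi_\lambda\|\le\kappa\|e\|/2<\frac12$. So $\Psi_\lambda$ is a contraction of the ball. Moreover,
\[
B^{-1}\big(F_w(\hat x+\xi,h)-(0,u)\big)=(\xi,h)-\Psi_1(\xi,h).
\]
This proves (a), and the existence and uniqueness in (b). The fixed point of $\Psi_1$ is real because $\Psi_1$ preserves real points. For $p=p(w,u)$ and $p'=p(w',u')=(x',h')$ we have $F_w(p)-F_w(p')=(L(w',x')-L(w,x'),u-u')$. The Lipschitz bound now follows from (a).

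For (c), the fixed point of $\Psi_\lambda$ is a uniform limit of iterates that are polynomials in $\lambda$. It is thus holomorphic for $|\lambda|<2$, bounded by $1$, and zero at $\lambda=0$. Write it as $\sum_{j\ge1}\lambda^j(\xi_j,h_j)$. Cauchy's estimate gives $\|(\xi_j,h_j)\|\le2^{-j}$. With $e_1=(v,\xi_1)$ and $e_i=(0,\xi_i)$ for $i\ge2$, comparing coefficients gives
\[
(\xi_1,h_1)=B^{-1}\big(-L(\hat z)-J_w(\hat z)v,\ u\big),\qquad
(\xi_j,h_j)=-B^{-1}\Big(\sum_{i=1}^{j-1}Q(e_i,e_{j-i}),\ 0\Big)\quad(j\ge2).
\]
By induction, $(\xi_j,h_j)$ is a polynomial of degree at most $j$ in $(v,u)$. After one common denominator of the data is cleared, the same induction bounds the length of its coefficients by $\poly(\Lambda,j)$. Hence $\hat p=(\hat x,0)+\sum_{j\le k}(\xi_j,h_j)$ has the stated accuracy and cost. The last block row of $B$ gives the identity $V^\top(\hat X-\hat x)=u$, which implies \eqref{eq:expand}.
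\end{proof}

Since $L(w,X)=UH$, every zero of $H(w,\cdot)$ gives an exact solution of the state equations. The reduction also preserves the degree.

\begin{proposition}\label{prop:degree}
Let $c\ge1$, and let $(x_0,\rho)$ be a $\delta$-witness at $w$ with $\|(w,x_0)-\hat z\|\le r$. Then the set
\[
D_0=\{u:\|u\|<7r,\ \|X(w,u)-x_0\|<\rho\}
\]
lies in $\Ball(0,2r)$, and $\deg(H(w,\cdot),D_0)\ne0$.
\end{proposition}

\begin{proof}
The inclusion follows from $u=V^\top(X-\hat x)$. On $\partial D_0$ we therefore have $\|X-x_0\|=\rho$, so $H\neq0$ there. Let $O=\Ball(x_0,\rho)\times\Ball(0,r)\subset\R^{n+c}$, whose closure lies in the interior of $\cP$. The maps $E_t(x,h)=(L(w,x)-tUh,\,h)$, $t\in[0,1]$, have no zeros on $\partial O$. Hence $\deg(E_1,O)=\deg(E_0,O)=\deg(L(w,\cdot),\Ball(x_0,\rho))\ne0$.

By Proposition~\ref{prop:chart}(a), $F_w$ is a diffeomorphism of the interior of $\cP$ onto its image. Its Jacobian determinant has constant sign, so $\deg(E_1\circ F_w^{-1},F_w(O))\ne0$. The map $E_1\circ F_w^{-1}$ has the form $(e,u)\mapsto(e,h(e,u))$ with $h(0,u)=H(w,u)$. The slice $e=0$ of $F_w(O)$ is $\{u\in D_0:\|H(w,u)\|<r\}$. Reduction and excision finish the proof.
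\end{proof}

\subsection{Certifying exact solvability}

We now express the existence of an exact solution through signs of polynomials in $w$ and four auxiliary variables. Using a constant number of auxiliary variables makes the final exponent linear in $c$.

Call a real system $P=(P_1,\dots,P_c)$ in $u\in\R^c$ \emph{monic of degree $K$} if each $P_i-u_i^K$ has total degree less than $K$. Such a system is a Gr\"obner basis. The $\Delta=K^c$ monomials $u^\alpha$ with all $\alpha_i<K$ form a basis of its quotient algebra. Let $M_q$ be the matrix of multiplication by a polynomial $q$ in this basis, and put
\[
\TQ(P,q)=\sum_{u\in\R^c:\ P(u)=0}\operatorname{sign}q(u).
\]
By the multivariate Hermite theorem \cite[Section~4.6]{BPR}, $\TQ(P,q)$ is the signature of the symmetric \emph{Hermite matrix} $(\tr M_{qu^{\alpha+\beta}})_{\alpha,\beta}$. For $q=1$, the rank of this matrix is the number of distinct complex roots of $P$.

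Let $\delta\le r$ be a power of two, and set
\begin{equation}\label{eq:k}
k=\log_2\tfrac1\delta+4,\qquad\eta=2^{-k}=\delta/16,\qquad K=4k+1 .
\end{equation}
Fix a rational chart with $c\ge1$ and an integer $1\le j\le c\Delta^2$, and let $\ell_j(u)=\sum_ij^{i-1}u_i$. In terms of $w$ and $\theta=(\tau,s,\mu,\varrho)\in\R^4$, define
\begin{align*}
P_i(u)&=u_i^K-1+\tau\hat H_i(w,u),\qquad\qquad \cJ(u)=\det D_uP(u),\\
a_i&=\mu\,\tr\big(M_{u_i}\adj(sI-M_{\ell_j})\big),\\
R(u)&=\varrho^2-\|\hat X(w,u)-\hat X(w,a)\|^2,\\
\Phi(u)&=\sum_{i=1}^c\Big(\frac{u_i^{K+1}}{K+1}-u_i\Big)+\tau\big(\|\hat H(w,u)\|^2-17\eta^2\big)+\tau^2R(u)^2 ,
\end{align*}
where the matrices in the second line belong to $P$. Both $P$ and $\nabla_u\Phi$ are monic of degree $K$. The vector $a$ serves to select a root of $P$, and $\{R>0\}$ is a region around it. Positivity of $\Phi$ will keep $\hat H$ away from zero on the boundary of this region.

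\begin{definition}[Certificate]
For $c\ge1$, the chart \emph{certifies} $w$ if there are $j$ and $\theta$ such that
\begin{enumerate}[label=(C\arabic*),leftmargin=1.3cm]
\item $\|w-\hat w\|\le r$, \ $\|a\|\le2r$, \ $0<\varrho\le3r$, \ $\tau\ge2c/\eta^2$;
\item $G(w,\hat X(w,a))\ge\varrho+3\eta$;
\item $\TQ(\nabla_u\Phi,\Phi)=\TQ(\nabla_u\Phi,1)$;
\item $\TQ(P,\cJ^2)=\TQ(P,1)$ and $\TQ(P,\cJ)+\TQ(P,\cJ R)\ne0$.
\end{enumerate}
For $c=0$, it certifies $w$ if $\|w-\hat w\|\le r$ and $G(w,\hat X(w))\ge3\eta$.
\end{definition}

\begin{proposition}\label{prop:cert}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If the chart certifies $w$ and $\|w'-w\|\le\eta/(2\kappa)$, then there is $x$ with $L(w',x)=0$ and $G(w',x)\ge0$.
\item If $(x_0,\rho)$ is a $\delta$-witness at $w$ and $\|(w,x_0)-\hat z\|\le r$, then the chart certifies $w$.
\item The condition on $(w,\theta)$ in the certificate, including the choice of $j$, is a polynomial-time Boolean function of the signs of $m\,k^{O(c+1)}$ polynomials of degree $k^{O(c+1)}$. These polynomials can be computed in time $\poly(\Lambda)k^{O((c+1)d)}$.
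\end{enumerate}
\end{proposition}

\begin{proof}
First let $c=0$. In (a), the point $(w',X(w'))$ solves the equations and is within $3\eta$ of $(w,\hat X(w))$. In (b), the witness gives a zero in $\Ball(x_0,\rho)$, which equals $X(w)$ by uniqueness. Hence $G(w,\hat X(w))\ge4\rho-\eta\ge3\eta$. Part (c) follows from Proposition~\ref{prop:chart}(c).

Now let $c\ge1$. The polynomial $\Phi$ tends to $+\infty$ at infinity, so it attains its minimum at a critical point. Thus (C3) holds if and only if $\Phi>0$ on $\R^c$.

\emph{Part (a).} Let $D=\{u:R(u)>0\}$. By \eqref{eq:expand} and (C1), $R(u)\ge0$ implies $\|u\|\le5r$. For such $u$, both $(w,u)$ and $(w',u)$ lie in $W$, and
\begin{equation}\label{eq:close}
\|p(w',u)-\hat p(w,u)\|\le2\eta,\qquad\|P(u)/\tau-\hat H(w,u)\|\le2c/\tau\le\eta .
\end{equation}
If $R(u)=0$, then $\Phi(u)>0$ gives $\|\hat H(w,u)\|^2>17\eta^2-2c/\tau\ge16\eta^2$. So $P$ has no root with $R=0$, and linear homotopies show that $H(w',\cdot)$, $\hat H(w,\cdot)$ and $P$ have the same degree on $D$. By the first condition in (C4), all real roots of $P$ are non-singular. Therefore
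\begin{equation}\label{eq:count}
\deg(P,D)=\tfrac12\big(\TQ(P,\cJ)+\TQ(P,\cJ R)\big),
\end{equation}
which is non-zero by the second condition. Hence $H(w',u)=0$ for some $u\in D$, and $x=X(w',u)$ satisfies $L(w',x)=0$. By \eqref{eq:close}, the point $(w',x)$ is within $\varrho+3\eta$ of $(w,\hat X(w,a))$. Both points have norm less than $2$, so (C2) and Assumption~\ref{as}(b) give $G(w',x)\ge0$.

\emph{Part (b).} We omit the argument $w$. Let $D_0$ be as in Proposition~\ref{prop:degree}, and let
\[
A=\{u:\|u\|<7r,\ \rho\le\|X(u)-x_0\|\le5\rho\}\supseteq\partial D_0 .
\]
On $A$ we have $\|H\|\ge\|UH\|=\|L(X)\|\ge16\eta$, and so $\|\hat H\|\ge15\eta$.

The determinant of the Hermite matrix of $P$ for $q=1$ is a polynomial in $\tau$. It is non-zero at $\tau=0$, where $P$ has $\Delta$ distinct complex roots. We can thus fix $\tau\ge2c/\eta^2$ such that $\tau^2\rho^4>c+17\tau\eta^2$ and $P$ has $\Delta$ distinct complex roots. These roots are then non-singular, which gives the first condition in (C4). For $\|u\|\le7r$ we have $\|P/\tau-H\|\le2\eta$. Hence $P$ has no root in $A$, and $\deg(P,D_0)=\deg(H,D_0)\ne0$. In particular, $P$ has a root $u^*\in D_0$.

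Two distinct roots have the same value of $\ell_j$ for at most $c-1$ values of $j$. So some $j\le c\Delta^2$ separates all roots. The multiplication matrices are simultaneously diagonalizable, and the eigenvalues of $M_q$ are the values of $q$ at the roots. For $s=\ell_j(u^*)$ this gives
\[
\tr\big(M_{u_i}\adj(sI-M_{\ell_j})\big)=u_i^*\prod_{u\ne u^*:\ P(u)=0}\big(\ell_j(u^*)-\ell_j(u)\big).
\]
The product, taken over the complex roots, is real and non-zero. Let $\mu$ be its reciprocal, so that $a=u^*$, and let $\varrho=3\rho$. Then (C1) holds. So does (C2), because $G(\hat X(a))\ge5\rho-\rho-\eta\ge3\rho+3\eta$.

If $R(u)\ge-\rho^2$, then \eqref{eq:expand} gives $\|u\|\le2r+\sqrt{10}\,\rho<7r$. For $\|u\|<7r$, the numbers $\|X(u)-x_0\|$ and $\|\hat X(u)-\hat X(a)\|$ differ by at most $\rho+2\eta\le9\rho/8$. With $D=\{R>0\}$, it follows that
\[
\{u:|R(u)|\le\rho^2\}\subseteq A,\qquad D_0\subseteq D,\qquad \overline D\setminus D_0\subseteq A .
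\]
The first sum in $\Phi$ is at least $-c$. Where $|R|\le\rho^2$, the first inclusion gives $\Phi\ge-c+208\tau\eta^2>0$. Elsewhere, $\Phi\ge-c-17\tau\eta^2+\tau^2\rho^4>0$. This proves (C3). Finally, $P$ has no root with $R=0$, and excision gives $\deg(P,D)=\deg(P,D_0)\ne0$. So \eqref{eq:count} applies and yields the second condition in (C4).

\emph{Part (c).} A real symmetric matrix has only real eigenvalues. By Descartes' rule, its signature can be read from the signs of the coefficients of its characteristic polynomial. For each of the $c\Delta^2=k^{O(c)}$ values of $j$, we therefore need these coefficients for six Hermite matrices of order $\Delta$, together with the polynomials in (C1) and (C2).

Every polynomial that must be reduced modulo $P$ or $\nabla_u\Phi$ has degree $O(cK)$ in $u$. It thus has $\binom{O(cK)+c}{c}=k^{O(c)}$ monomials in $u$. Replacing a factor $u_i^K$ by the lower-order terms decreases the degree of a monomial, so $O(cK)$ rounds of replacements reach the normal form. In each round, the degree in $(w,\theta)$ and the coefficient length grow additively, by at most $k^{O(c)}$ and $\poly(\Lambda)k^{O(c)}$, respectively. Determinants, adjugates and characteristic polynomials of the resulting matrices obey bounds of the same form, and they can be computed by evaluation and interpolation. We apply this first to $P$, which gives $a$, $R$ and $\Phi$, and then to the six Hermite matrices. A polynomial of degree $k^{O(c)}$ in the $d+4$ variables $(w,\theta)$ has $k^{O(cd)}$ coefficients, and the time bound follows.
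\end{proof}

\subsection{Algorithm for general problems}

Let $\cA$ be a list of $N\ge1$ rational charts. It plays the role of the list of expansion points in \cite{KGM}. The set of controls with margin $\delta$ is
\begin{align*}
S_y^\delta(\cA)=\big\{y\in S_y:\ &\text{for every }\zeta\in\Omega\text{ there is a $\delta$-witness }(x_0,\rho)\text{ at }(y,\zeta)\\
&\text{such that }(y,\zeta,x_0)\text{ is within distance $r$ of a center in }\cA\big\}.
\end{align*}
Different realizations may use different charts and different branches of solutions.

\begin{algorithm}[ht]
\caption{Exactly feasible solutions of Problem~\ref{pr}}\label{alg}
\SetKwInOut{Input}{Input}
\Input{Problem~\ref{pr}, parameters $c$ and $\kappa$, charts $\cA$, a power of two $\delta\le r$.}
Set $k,\eta$ as in \eqref{eq:k}, and compute the certificates of all charts\;
Let $\cC=\{y\in S_y:\text{for every }\zeta\in\Omega\text{ some chart certifies }(y,\zeta)\}$\;
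\lIf{$\cC=\emptyset$}{return $\emptyset$}
Set $Y=[-1,1]^{n_y}$\;
\While{$\operatorname{diam}Y>\eta/(2\kappa)$}{
Bisect a longest side of $Y$, and replace $Y$ by a closed half $Y'$ that minimizes $\inf_{\cC\cap Y'}f$, where $\inf_\emptyset f=\infty$\;}
Return a minimizer $y^*$ of $f$ on $S_y\cap Y$, as a vector of real algebraic numbers\;
\end{algorithm}

\begin{theorem}[Guarantees of Algorithm~\ref{alg}]\label{thm:main}
Let Assumption~\ref{as} hold.\smallskip

\noindent\textbf{Guarantee of feasibility}
\begin{enumerate}[label=(\alph*)]
\item Any returned $y^*$ is feasible for Problem~\ref{pr}. That is, $y^*\in S_y$, and for every $\zeta\in\Omega$ there is $x$ with $L(y^*,\zeta,x)=0$ and $G(y^*,\zeta,x)\ge0$.
\end{enumerate}
\noindent\textbf{Guarantees of optimality}
\begin{enumerate}[label=(\alph*),start=2]
\item If $S^\delta_y(\cA)\ne\emptyset$, the algorithm returns a control $y^*$, and $f(y^*)\le f(y)$ for all $y\in S^\delta_y(\cA)$.
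\item Let $y\in S_y$. Suppose that for every $\zeta\in\Omega$ there is a stable solution $x$ at $(y,\zeta)$ with $(y,\zeta,x)$ within distance $r/2$ of a center in $\cA$. Then $y\in S_y^\delta(\cA)$ for all small enough $\delta$. If these solutions satisfy $G\ge5\rho$ and $\sigma_1\ge5\rho$ for a common $\rho\in(0,r]$, then every $\delta\le\rho^2$ is small enough.
\end{enumerate}
\noindent\textbf{Guarantee on the running time}
\begin{enumerate}[label=(\alph*),start=4]
\item The algorithm runs in time $\poly(\Lambda)\big(Nm(\log\frac1\delta)^{c+1}\big)^{O(n_yn_\zeta)}$. The polynomial and the implied constant are absolute.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose $\cC\ne\emptyset$. The loop preserves the equality $\inf_{\cC\cap Y}f=\inf_\cC f<\infty$. So the final box contains a point $y\in\cC$, and $\|y^*-y\|\le\eta/(2\kappa)$. Applying Proposition~\ref{prop:cert}(a) to $w=(y,\zeta)$ and $w'=(y^*,\zeta)$ for each $\zeta\in\Omega$ proves (a).

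Proposition~\ref{prop:cert}(b) gives $S^\delta_y(\cA)\subseteq\cC$. Since $f(y^*)\le\inf_{\cC\cap Y}f=\inf_\cC f$, statement (b) follows.

For (c), Proposition~\ref{prop:stable}(a) gives for each $\zeta\in\Omega$ a witness that is valid on a neighborhood of $\zeta$. We take these neighborhoods of radius at most $r/2$, and choose finitely many that cover $\Omega$. A $\delta$-witness remains a witness when $\delta$ decreases, so any $\delta$ below the finitely many margins works. The last claim in (c) is Proposition~\ref{prop:stable}(b).

For (d) we use the following case of Renegar's theorem \cite[Part~I, Theorem~1.2]{Renegar}. Consider a formula with one free variable and three quantifier blocks of sizes $n_1,n_2,n_3$. Let its quantifier-free part be a Boolean function of the signs of $s_0$ integer polynomials of degree at most $d_0\ge2$ and coefficient length at most $b_0$. Then an equivalent quantifier-free formula can be computed with $\poly(b_0)(s_0d_0)^{O(n_1n_2n_3)}$ bit operations and $(s_0d_0)^{O(n_1+n_2+n_3)}$ evaluations of the Boolean function. Apply this to the following formula in the free variable $t$:
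\[
\exists y\ \forall\zeta\ \exists\theta:\quad y\in S_y\cap Y',\quad f(y)\le t,\quad\big(\zeta\notin\Omega\ \text{ or some certificate holds at }(y,\zeta,\theta)\big).
\]
The blocks have sizes $n_y$, $n_\zeta$ and $4$. By Proposition~\ref{prop:cert}(c), $s_0d_0\le Nm\,k^{O(c+1)}$. The formula defines either the empty set or a half-line with endpoint $\inf_{\cC\cap Y'}f$. Univariate root isolation finds and compares such endpoints in time polynomial in the size of the output formulas. This implements the test $\cC=\emptyset$ and each of the $O(n_y(k+\log(\kappa n_y)))$ bisections within the stated bound. The last step minimizes a quadratic function in $n_y$ variables under $O(m)$ quadratic constraints. An exact minimizer can be found in time $\poly(\Lambda,k)\,m^{O(n_y)}$ \cite[Section~14.2]{BPR}.
\end{proof}

Statement (a) replaces parts (a) and (b) of \cite[Theorem~2]{KGM}, and it holds for every list of charts and every $\delta$. Statements (b) and (c) extend the optimality guarantee in part (c) of that theorem to singular solutions. It remains to construct the charts.

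\subsection{Algorithm for problems with a known nominal solution}

Let $\eps=r/(64\kappa)$, and define the compact sets
\[
Z=\{z:\|z\|\le1,\ L(z)=0,\ \sigma_{c+1}(z)\ge\tfrac4\kappa\},\qquad
Z^+=\{z:\|z\|\le\tfrac54,\ \|L(z)\|\le\eps,\ \sigma_{c+1}(z)\ge\tfrac3\kappa\}.
\]
A \emph{seed} for a connected component of $Z$ is a rational point within distance $\eps$ of it, for example an approximate nominal solution.

\begin{proposition}\label{prop:atlas}
Given seeds, one can compute a list of $N$ rational charts such that every point of every seeded component of $Z$ is within distance $r/2$ of a center.
\begin{enumerate}[label=(\alph*)]
\item The centers lie in $Z^+$ and have pairwise distances greater than $r/4$. The time is polynomial in the length of the data and the seeds, in $N$, and in $(\kappa(d+c))^{d+c}$.
\item Let $c=0$. If for every $w$ the equations have at most $M$ non-singular solutions $x$ with $\|(w,x)\|\le2$, then $N\le M(\kappa d)^{O(d)}$.
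\end{enumerate}
\end{proposition}

\begin{proof}
Every point within distance $\eps$ of $Z$ lies in $Z^+$, because $L$ and the singular values are $1$-Lipschitz on the ball of radius $2$. Every $\hat z\in Z^+$ is the center of a chart. Indeed, let $U$ and $V$ consist of left and right singular vectors for $\sigma_1,\dots,\sigma_c$. In the singular bases, $B$ splits into the scalars $\sigma_i\ge3/\kappa$ for $i>c$ and the blocks $\left[\begin{smallmatrix}\sigma_i&-1\\1&0\end{smallmatrix}\right]$ with $\sigma_i\le1$ for $i\le c$. Hence $\|B^{-1}\|\le\max\{\kappa/3,2\}\le\kappa/2$. The spare factor of two lets us take rational $U,V$ from an approximate singular value decomposition. Membership of a rational point in $Z^+$ is decided in polynomial time, using the inertia of $J_x^\top J_x-9\kappa^{-2}I$.

We process candidate points one by one, starting with the seeds. A candidate becomes a center if it lies in $Z^+$ and is farther than $r/4$ from all earlier centers. For each new chart, take a rational $\eps/(6\kappa)$-net of $W$ with $(\kappa(d+c))^{O(d+c)}$ points. For each net point $(w,u)$, use Proposition~\ref{prop:chart}(c) to compute a candidate within distance $\eps/2$ of $(w,X(w,u))$, with $O(\log(\kappa(n+d)))$ bits per coordinate. The process stops because $Z^+$ is compact, and (a) holds by construction.

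Let $z=(w,x)\in Z$ be within distance $r$ of a center. By uniqueness, $x=X(w,u)$ for $u=V^\top(x-\hat x)$. By the Lipschitz bound, some candidate is within distance $\eps$ of $z$. This candidate lies in $Z^+$, so some center is within distance $r/4+\eps\le r/2$ of $z$. Thus the points of $Z$ at distance less than $r$ from the set of centers are exactly those at distance at most $r/2$. They form an open and closed subset of $Z$. This subset meets every seeded component, and hence contains it.

For (b), take an $\eps$-net of $[-\frac54,\frac54]^d$ with $(\kappa d)^{O(d)}$ points. For a center $\hat z$, let $w$ be a net point within distance $\eps$ of $\hat w$. By Proposition~\ref{prop:chart}(a), the solution $X(w)$ is non-singular, and $\|X(w)-\hat x\|\le2\kappa\|L(w,\hat x)\|\le4\kappa\eps=r/16$. So $(w,X(w))$ is within distance $r/8$ of $\hat z$, and distinct centers give distinct pairs $(w,X(w))$.
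\end{proof}

The semialgebraic set $Z$ has finitely many components. So one finite list of charts covers all of $Z$ and serves for every $\delta$. For $c=n$, the set $Z$ contains every stable solution at every $w\in S_y\times\Omega$. If a control has a non-singular, strictly feasible solution for each $\zeta\in\Omega$, as in \cite[Theorem~2(c)]{KGM}, then $c=0$ suffices. Indeed, by the implicit function theorem and compactness of $\Omega$, such solutions can be chosen in $Z$ for some $\kappa$. In this case we obtain a polynomial-time algorithm that needs no oracle for solving the equations.

\begin{corollary}[Non-singular problems]\label{cor:regular}
Fix $n_y$ and $n_\zeta$, let $c=0$ and $0<\gamma<1$, and let $M$ be as in Proposition~\ref{prop:atlas}(b). Let a seed for a component $Z'$ of $Z$ be given. Let $S'$ be the set of $y\in S_y$ such that for every $\zeta\in\Omega$ there is $(y,\zeta,x)\in Z'$ with $G(y,\zeta,x)\ge\gamma$. In time polynomial in the input length, $M$, $\kappa$ and $\log\frac1\gamma$, one can either conclude that $S'=\emptyset$ or find a feasible solution $y^*$ of Problem~\ref{pr} with $f(y^*)\le\inf_{S'}f$.
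\end{corollary}

\begin{proof}
Let $\rho=\min\{r,\gamma/5\}$, and let $\delta$ be the largest power of two not exceeding $\rho^2$. Apply Theorem~\ref{thm:main} to the charts of Proposition~\ref{prop:atlas}.
\end{proof}

\section{Optimality of the exponent}\label{sec:lower}

For fixed $n_y,n_\zeta,c$, the bound in Theorem~\ref{thm:main}(d) has the form $\poly(\Lambda)(\log\frac1\delta)^{O((c+1)n_yn_\zeta)}$. We show that the product of all three factors is needed. The exponential time hypothesis (ETH) \cite{IP} states that, for some $\lambda_0>0$, 3-SAT with $\nu$ variables cannot be decided in time $O(2^{\lambda_0\nu})$.

In this section $n_y,n_\zeta,c$ are fixed, and $\poly$ may depend on them. The margin $\delta$ is specified by its binary exponent. Let $T(t)=2t^2-1$, and let $T^b$ be its $b$-th iterate, which is the Chebyshev polynomial of degree $2^b$. Its set of roots $\cN$ lies in $[-1,1]$, and $|(T^b)'|\ge1$ on $\cN$.

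\subsection{Encoding circuits in one chart}

By a circuit we mean an arithmetic circuit with rational constants and binary gates $+,-,\times$.

\begin{proposition}\label{prop:circuit}
Let $y$ and $\zeta$ range over rational boxes, and let $u$ range over $\cN^c$. Let a vector of polynomials $g(y,\zeta,u)$ be given by a circuit of depth at most $E$, where $E\ge b\ge1$. Let $\Gamma\ge E$ bound the binary length of the circuit and the boxes. In time $\poly(\Gamma)$, one can construct an instance of Problem~\ref{pr} satisfying Assumption~\ref{as}, a list $\cA$ of one chart with $\kappa=4$, and $\delta$ with $\log\frac1\delta\le2^{C_0E}\poly(\Gamma)$, where $C_0$ is absolute, such that:
\begin{enumerate}[label=(\alph*)]
\item if $\exists y\,\forall\zeta\,\exists u:\ g\ge2^{-\Gamma}$, then $S_y^\delta(\cA)\ne\emptyset$;
\item if the instance is feasible, then $\exists y\,\forall\zeta\,\exists u:\ g\ge0$.
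\end{enumerate}
\end{proposition}

\begin{proof}
Affine substitutions turn both boxes into cubes with sides $[-1,1]$. For some $j$ depending only on $n_\zeta$, the iterate $T^j$ maps $[0,n_\zeta^{-1/2}]$ onto $[-1,1]$, and it maps $[-1,1]$ into itself. Applied to each coordinate, it maps the unit ball onto the cube. So we may let $\zeta$ range over the unit ball. We also add nodes $v_1,\dots,v_c$ that compute $T^b(u_i)$. The new circuit has length $\Gamma'=\poly(\Gamma)$ and depth $E'\le3E+O_{n_\zeta}(1)$.

Let $\eps=2^{-C\Gamma'}$ for a large constant integer $C$. The controls are $y'=\eps y\in[-\eps,\eps]^{n_y}$, and the uncertain parameters are $\zeta'=\eps\zeta$ with $\|\zeta'\|\le\eps$. The states are $u'=\eps u$ and a pair $(x_v,s_v)$ for each node $v$. The node equations are
\[
\begin{array}{lll}
\text{input }y_i\ (\text{likewise }\zeta_i,u_i):& x_v=\eps y_i',& s_v=\eps^2,\\
\text{constant }\gamma:& x_v=\eps^2\gamma,& s_v=\eps^2,\\
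v=v'\times v'':& x_v=\eps x_{v'}x_{v''},& s_v=\eps s_{v'}s_{v''},\\
v=v'\pm v'':& x_v=\eps(x_{v'}s_{v''}\pm x_{v''}s_{v'}),& s_v=\eps s_{v'}s_{v''}.
\end{array}
\]
The components of $L$ are half the differences between the two sides of these equations, followed by $\eps x_{v_1},\dots,\eps x_{v_c}$. The components of $G$ are the variables $x_v$ of the nodes that output $g$, and $\frac14(\frac14-\|x\|^2)$, where $x$ is the vector of all states. We take $f=0$.

By induction on the depth, the node equations force $x_v/s_v$ to be the value of node $v$. They also force $s_v=\eps^{t_v}$ with $t_v+1\le3\cdot2^{E'}$, so $s_v\ge\varsigma:=\eps^{3\cdot2^{E'}}$. The last $c$ equations then say that $u\in\cN^c$. This proves (b).

On the complex ball of radius $2$, the map $DL$ differs by $O(\Gamma'\eps)$ from half of a coordinate projection. So Assumption~\ref{as} holds. Take $\hat z=0$, let $U$ select the last $c$ equations, and let $V$ select $u'$. Then $\|L(0)\|\le r$. Up to an error $O(\Gamma'\eps)$, the matrix $B$ is a signed permutation of a diagonal matrix with entries $\frac12$ and $1$. Thus $\|B^{-1}\|\le4$, and we have a chart.

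For (a), consider $y,\zeta,u$ with $g\ge2^{-\Gamma}$, and let $z$ be the corresponding solution. By induction, all its coordinates are at most $\eps$ in absolute value. So $\|z\|\le r$ and $G(z)\ge\varsigma2^{-\Gamma}$. In $J_x(z)$, the block of the node equations and node variables has an inverse of norm at most $4$, and the other blocks have norm at most $1$. The Schur complement is the derivative of $u'\mapsto(\eps s_{v_i}T^b(u_i'/\eps))_i$. It is diagonal, with entries of absolute value at least $\varsigma$. Block inversion gives $\|J_x(z)^{-1}\|\le4+25/\varsigma\le29/\varsigma$. Proposition~\ref{prop:stable}(b) applies with $\rho=\varsigma2^{-\Gamma-8}$, and we take $\delta=\rho^2$.
\end{proof}

\subsection{The reduction}

The reduction packs about $(c+1)n_\zeta b$ Boolean variables, up to a constant factor, into each control. The uncertain parameters split a control into digits. If $c\ge1$, the states $u$ then split one digit into bits.

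\begin{theorem}[Lower bound]\label{thm:lower}
Assume ETH. There is $\alpha>0$ such that the following holds for all fixed $n_y\ge1$, $n_\zeta\ge4$ and $c\ge0$. No algorithm with guarantees (a) and (b) of Theorem~\ref{thm:main} runs in time
\[
\poly(\Lambda)\big(\log\tfrac1\delta\big)^{\alpha(c+1)n_yn_\zeta},
\]
even for $N=1$ and $\kappa=4$, and even if the polynomial depends on $n_y,n_\zeta,c$.
\end{theorem}

\begin{proof}
Take a 3-SAT formula with $\nu$ variables and $m_0=O(\nu^3)$ clauses of three literals each, where $\nu$ is large. Put $b=\lceil30\nu/((c+1)n_yn_\zeta)\rceil$. We construct $g$ for Proposition~\ref{prop:circuit} with $\Gamma=\poly(\nu)$ and $E\le C_1b$, where $C_1$ is absolute. If the formula is satisfiable, the hypothesis of part (a) will hold. If it is not, the conclusion of part (b) will fail.

\emph{Extracting bits.} For $t\in[-1,1]$ let $t_i=T^i(t)$, with $t_0=t$. Every sign pattern of $(t_0,\dots,t_{b-1})$ occurs at some $t\in\cN$, as one sees by solving $t_i=\pm\sqrt{(1+t_{i+1})/2}$ backwards from $t_b=0$. The map $T$ is $4$-Lipschitz on $[-1,1]$, and $|T^j(0)|=1$ for $j\ge1$. Hence $|t_b|\le\frac12$ implies $|t_i|\ge4^{-b}/2$ for all $i<b$.

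The odd map $\varphi(t)=(3t-t^3)/2$ preserves $[0,1]$. It satisfies $\varphi(t)\ge11t/8$ on $[0,\frac12]$ and $1-\varphi(t)\le\frac32(1-t)^2$ on $[\frac12,1]$. Apply $\varphi$ to $t_i$ a total of $O(b)$ times, and map $[-1,1]$ affinely onto $[0,1]$. This gives polynomials $\beta_0,\dots,\beta_{b-1}:[-1,1]\to[0,1]$ with circuits of depth $O(b)$. Whenever $|T^b(t)|\le\frac12$, the value $\beta_i(t)$ is within $2^{-2^b}$ of the indicator of $t_i>0$.

Below, $g$ is built from these approximate bits by a circuit of length $\poly(\nu)$ and depth $O(\log\nu)\le b$. On the relevant domain, its derivatives with respect to the bits are at most $2^{O(\nu)}$. Since $b$ grows linearly in $\nu$, replacing approximate bits by exact ones changes $g$ by at most $2^{O(\nu)-2^b}$. This is less than half of each margin below, so we may argue with exact bits wherever $|T^b|\le\frac12$.

\emph{The case $c=0$.} Split the Boolean variables into $n_y$ groups of at most $p=\lceil\nu/n_y\rceil$. Let $y_i\in[0,2^p-1]$, so that an integer $y_i$ encodes an assignment of group $i$. Let $\zeta\in[-1,1]^{n_\zeta}$. Its coordinates supply $n_\zeta b\ge3p$ bits, from which we form three $p$-bit numbers $Y_1,Y_2,Y_3$. Consider a clause whose literals belong to groups $i_1,i_2,i_3$. Let $\lambda_l\in[0,1]$ be the value of its $l$-th literal, read from the bits of $Y_l$. For this clause, $g$ has the component
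\[
\sum_{l=1}^3(y_{i_l}-Y_l)^2+\sum_{l=1}^3\lambda_l+4\sum_{j=1}^{n_\zeta}T^b(\zeta_j)^2-\frac78 .
\]
Let $y$ encode a satisfying assignment. If some $|T^b(\zeta_j)|>\frac12$, the component is at least $\frac18$. Otherwise, either some $Y_l\ne y_{i_l}$ or some $\lambda_l=1$, and the component is again at least $\frac18$. If the formula is unsatisfiable, round any $y$ to a nearest integer vector, and take a clause that the resulting assignment falsifies. Choose $\zeta\in\cN^{n_\zeta}$ such that each $Y_l$ is the rounded value of $y_{i_l}$. The component of this clause is then at most $\frac34-\frac78=-\frac18$.

\emph{The case $c\ge1$.} Put $e=\lfloor(n_\zeta-1)/3\rfloor\ge n_\zeta/6$, $p=\lceil\nu/(en_y)\rceil$, $q=2^p$ and $\omega=q^{-e}/10$. Let $y_i\in[0,q^e-1]$. An integer $y_i$ has $e$ digits in base $q$, and each digit encodes $p$ Boolean variables. Suppose that literal $l$ of clause $t$ is stored in digit $j(t,l)$ of $y_{i(t,l)}$. Let $\lambda_{t,l}(a)\in\{0,1\}$ be its value when that digit equals $a$. We use the uncertain parameters $\zeta_0\in[1,m_0]$ and $\zeta_{l,j}\in[0,q-1]$ for $l=1,2,3$ and $0\le j<e$, and we ignore the others. For $a\in\{0,\dots,q-1\}$, consider the following \emph{options}, for all $t,l,j$:
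\begin{align*}
\text{(I)}\quad&(\zeta_{l,j}-a)(a+1-\zeta_{l,j})\ge\omega/4;\\
\text{(II)}\quad&(\zeta_0-t)^2\le\tfrac12,\qquad\Big(y_{i(t,l)}-\sum_{j=0}^{e-1}q^j\zeta_{l,j}\Big)^2\ge\tfrac12;\\
\text{(III)}\quad&(\zeta_0-t)^2\le\tfrac12,\qquad(\zeta_{l,j(t,l)}-a)^2\le\tfrac12,\qquad\lambda_{t,l}(a)\ge\tfrac12 .
\end{align*}
By repetition, we may assume that each option has three inequalities and that the number of options is a power of two, polynomial in $\nu$. A point $u\in\cN^c$ supplies $cb\ge2p\ge p+O(\log\nu)$ bits. They encode $a$ and the choice of an option. For $i=1,2,3$, let $g_i$ be the sum, over all options, of the slack of the $i$-th inequality times the indicator of the option. The indicator is a product of bits and their complements.

Let $y$ encode a satisfying assignment, and take any $\zeta$. If some $\zeta_{l,j}$ is at distance at least $\omega$ from the integers, then (I) holds with slack at least $\omega/4$ for $a=\lfloor\zeta_{l,j}\rfloor$. Otherwise, let $t$ be an integer nearest to $\zeta_0$, and let literal $l$ of clause $t$ be true. Round the $\zeta_{l,j}$ to integers, and let $Y$ be the number with these digits. Then $|Y-\sum_jq^j\zeta_{l,j}|\le\frac1{10}$. If $Y\ne y_{i(t,l)}$, then (II) holds with slack at least $\frac14$. If $Y=y_{i(t,l)}$, then (III) holds with slack at least $\frac14$, where $a$ is the relevant digit.

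If the formula is unsatisfiable, round any $y$ to a nearest integer vector, and let $t$ be a falsified clause. Choose $\zeta_0=t$, and let the $\zeta_{l,j}$ be the digits of the rounded value of $y_{i(t,l)}$. Option (I) fails by at least $\omega/4$ because all $\zeta_{l,j}$ are integers. Options (II) and (III) for other clauses fail by at least $\frac12$. For clause $t$, option (II) fails by at least $\frac14$. Option (III) fails by at least $\frac12$, because either $a$ is the wrong digit or the literal is false.

\emph{Conclusion.} All margins are at least $2^{-O(\nu)}$, so Proposition~\ref{prop:circuit} applies with $\Gamma=\poly(\nu)$. On the resulting instance, an algorithm with guarantees (a) and (b) returns a control if and only if the formula is satisfiable. We have $\Lambda=\poly(\nu)$ and $\log\frac1\delta\le2^{C_0C_1b}\poly(\nu)$. The assumed running time would therefore decide 3-SAT in time $2^{30C_0C_1\alpha\nu}\poly(\nu)$. For $\alpha=\lambda_0/(60C_0C_1)$, this contradicts ETH.
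\end{proof}

\section{Conclusions and directions for future research}\label{sec:concl}

For quadratic state equations, the approximate guarantees of \cite{KGM} can be replaced by exact robust feasibility, together with optimality against all controls of margin $\delta$ on the given charts. Singular solutions are allowed, and the charts need no refinement as $\delta$ decreases. Under ETH and for $n_\zeta\ge4$, the best possible exponent on $\log\frac1\delta$ is $\Theta((c+1)n_yn_\zeta)$.

The results have three limitations. First, they rely on the equations being polynomial, whereas the qualitative theorem of \cite{KGM} is also stated for continuously differentiable equations. Equations of higher degree can be made quadratic by adding states. Second, optimality refers to the branches of solutions that the charts cover. Some starting information is unavoidable, since finding one feasible state already includes binary programming. For $c\ge1$ we bound the number of charts only by a packing number of $Z^+$, which may be exponential in $n$. Bounding it for power flow equations would be of interest. Third, Algorithm~\ref{alg} uses quantifier elimination, and we do not claim that it is practical. By Theorem~\ref{thm:lower}, a polylogarithmic bound with an exponent of smaller order requires additional structure, and network models are a natural place to look for it.

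\end{document}
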